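# A Sharp Threshold for Convexifying Security-Constrained OPF with Slow Transformers and Shunts under Load Over-Satisfaction

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Zero duality gap for the classical optimal power flow (OPF) problem has been claimed to carry over to any combination of contingency constraints, variable transformer ratios and variable shunts. This paper studies the combination in which these continuously adjustable devices cannot be freely reset after a contingency. Every configuration is assumed to have zero duality gap, for all limits, under load over-satisfaction, and every loop through a real-ratio transformer is assumed to contain a phase shifter. Radial networks qualify. Let $w=\ln(V_{\max}/V_{\min})$. One semidefinite program yields an operating plan that costs no more than the global optimum and meets every constraint except the ramp limits of these devices. Each transformer ratio exceeds its ramp limit by at most the factor $\cosh w$, whatever the numbers of buses, transformers and contingencies. For a ±5% voltage band this factor is about 1.005, less than one step of a standard regulator. Guaranteeing any smaller factor is NP-hard, even for radial networks, and even for one contingency if phase shifters are present. For a shunt that is meant to stay fixed, the corresponding allowance is the fraction $\tanh w$ of its range. This is also sharp when reactive power must balance exactly.**

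## I. INTRODUCTION

The classical OPF problem asks for the cheapest steady state of a power network that respects its physical limits. Its semidefinite relaxation is often exact [2], although it can fail [3], and the problem is NP-hard in general [4], [5]. Exactness is guaranteed when loads may be over-satisfied and the network is radial or has enough phase shifters [6]–[9]. Some other meshed networks are covered in [10].

Operators also plan for contingencies and choose transformer ratios and shunt settings. Lavaei [1] proposed that zero duality gap for the classical problem convexifies these extensions, alone or in any combination. In particular, [1] states without proof that ratios and shunts can be included among the ramp-limited controls of the security-constrained OPF (SCOPF) problem. This case matters because tap changers and switched banks are slow, so one setting must serve many scenarios.

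Later work has treated conic relaxations of SCOPF [11] and tap selection in a single scenario [12], [13]. The multi-scenario gap bounds of [14] leave controllable ratios for future research. To the best of the author's knowledge, no earlier result determines whether slow devices preserve tractability. The hardness results [4], [5] do not apply, since they concern instances in which a single OPF problem is already hard.

This paper shows that tractability is lost, and finds the exact amount of extra device movement that restores it. Suppose that all voltage limits lie in $[V_{\min},V_{\max}]$, where $0<V_{\min}<V_{\max}$, and define

$$
K:=\frac{V_{\max}^2+V_{\min}^2}{2V_{\max}V_{\min}}=\cosh w,\qquad
H:=\frac{V_{\max}^2-V_{\min}^2}{V_{\max}^2+V_{\min}^2}=\tanh w. \tag{1}
$$

The following results hold under the zero-duality-gap and loop conditions of Assumption 1.

- One convex program matches or beats the global optimum if every ratio may exceed its ramp limit by the factor $K$, and every shunt may move by an extra fraction of at most $H$ of its range (Theorem 1).
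- Unless P = NP, no polynomial-time algorithm can guarantee a smaller factor than $K$. This holds for every multiplicative ramp limit between $1$ and $V_{\max}/V_{\min}$ (Theorem 2).
- The shunt allowance is likewise optimal when reactive power must balance exactly (Theorem 3).
- On radial feeders whose only shunts are capacitors, the taps can be kept fixed and discrete at the price of an explicit voltage margin (Corollary 1).

The convex program combines the elimination of device variables from [1] with McCormick's envelope [15] and the elementary inequality behind the Pólya–Szegő and Kantorovich inequalities [16]. The lower bounds use a theorem of Austrin, Guruswami and Håstad [17]. A qualitatively similar loss of tractability is known for Markov decision processes that share one policy [18].

Section II formulates the problem and Section III proves the main results. Section IV works out an example, and Section V concludes.

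*Notations:*

- $\mathrm i$ is the imaginary unit, and $*$ is the conjugate transpose.
- $e_k$ is the $k$th standard basis vector.
- $W\succeq0$ means that $W$ is Hermitian positive semidefinite.
- $\alpha:=V_{\min}^2$, $\beta:=V_{\max}^2$ and $\mu:=V_{\min}V_{\max}$.

## II. PRELIMINARIES AND PROBLEM FORMULATION

Consider a network with $n$ buses and voltage vector $V$. As in [1], each adjustable transformer is split into an ideal transformer and lumped elements. Let $Y$ be the admittance matrix that remains after the ideal transformers are removed. It consists of fixed shunts and of lines with series admittances $y_{kl}$. Lines have nonnegative resistance and reactance. The connected components formed by the lines are called *zones*.

For a Hermitian matrix $W$, put

$$
S_k(W):=\sum_l Y_{kl}^*W_{kl},\qquad
J_{kl}(W):=|y_{kl}|^2\big(W_{kk}+W_{ll}-2\,\mathrm{Re}\,W_{kl}\big).
$$

At $W=VV^*$, these are the complex power injections and the squared line currents.

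The classical OPF problem minimizes $\sum_k\mathrm{Re}\,S_k$ subject to two-sided limits on $\mathrm{Re}\,S_k$, $\mathrm{Im}\,S_k$ and $|V_k|^2$, and upper limits on $J_{kl}$. Line capacities thus restrict voltage differences, as in [10], whereas [1] restricts apparent power.

The relaxation replaces $VV^*$ by any $W\succeq0$. Finite voltage limits make the Lagrangian dual strictly feasible, so the dual and the relaxation have the same value. The duality gap is therefore zero exactly when the OPF problem and its relaxation have the same value, taken as $+\infty$ for an infeasible problem.

### A. Previous Results

Let $\mathcal L$ be the subset of the $2n$ active and reactive balances in which load may be over-satisfied. For complex vectors, write $S\le_{\mathcal L}S'$ if the real and imaginary parts indexed by $\mathcal L$ satisfy "$\le$" and the others satisfy "$=$". The case where $\mathcal L$ contains every balance is called *full over-satisfaction*.

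Let $\mathcal D(\mathcal L)$ be the set of matrices $Y$ that have zero duality gap for all limits, once the lower injection limits indexed by $\mathcal L$ are deleted. Part (i) of the next lemma is the argument of [1], and part (ii) is known from [6]–[9].

**Lemma 1:**

(i) If $Y\in\mathcal D(\mathcal L)$, then for every $W\succeq0$ there is a vector $V$ such that, for all buses and lines,

$$
|V_k|^2=W_{kk},\qquad S(VV^*)\le_{\mathcal L}S(W),\qquad J_{kl}(VV^*)\le J_{kl}(W). \tag{2}
$$

(ii) Suppose that every zone is a tree. Under full over-satisfaction, $Y\in\mathcal D(\mathcal L)$ and $V$ is given explicitly. If all lines are resistors, it suffices that $\mathcal L$ contain the active balances.

*Proof:* For (i), regard (2) as the constraints of a classical OPF problem. Its relaxation is feasible at $W$, so the problem itself is feasible.

For (ii), on each line raise $\mathrm{Re}\,W_{kl}$ to $\sqrt{W_{kk}W_{ll}-(\mathrm{Im}\,W_{kl})^2}$, and let $h\ge0$ be the increase. The power entering the line at either end drops by $y_{kl}^*h$. This number has nonnegative real and imaginary parts, and it is real for a resistor. The quantity $J_{kl}$ does not increase. Now $|W_{kl}|^2=W_{kk}W_{ll}$ on every line, so angles can be assigned along each tree to make $V_kV_l^*=W_{kl}$. This gives (2), which implies zero duality gap. ■

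### B. Problem Statement

The hypothesis of [1] is zero duality gap for all limits with $\mathcal L=\emptyset$. A dimension count shows that it must be weakened.

**Proposition 1:** No connected network with $n\ge2$ buses belongs to $\mathcal D(\emptyset)$. This holds for either form of line limit.

*Proof:* Consider the linear map $\Phi(W):=(S_k(W),W_{kk})_{k=1}^n$, with values in $\mathbf R^{3n}$. An identity $\sum_k[\mathrm{Re}(\lambda_k^*S_k)+\nu_kW_{kk}]\equiv0$ forces $\lambda_k^*Y_{kl}^*+\lambda_lY_{lk}=0$ on every line. Hence $\lambda_1$ determines all the $\lambda_k$, and these determine the $\nu_k$. The range of $\Phi$ therefore has dimension at least $3n-2>2n-1$.

The points $\Phi(VV^*)$ form a polynomial image of $\mathbf R^{2n-1}$, since $V_1$ can be taken real. They have measure zero in the range of $\Phi$, whereas the image of the positive definite matrices is open in it. Choose a positive definite $W$ whose image is not of the form $\Phi(VV^*)$. Fix all bus limits at $\Phi(W)$ and make the line limits large. The relaxation is then feasible and the OPF problem is not. ■

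Now consider scenarios $t=0,\dots,c$, where $t=0$ is the normal state. Ideal transformer $j$ carries the complex power $T_j$ from bus $l_j$ to bus $k_j$. Its ratio $\eta_j$ is either real and positive, or has a phase that is free in every scenario. In the latter case it is called a phase shifter. Bus $k$ has a variable susceptance $d_kx_k$, where $d_k\ge0$ is its range. The lower end of the range is counted as a fixed shunt.

The SCOPF problem minimizes a convex quadratic function of the generator outputs $S_G^{(t)}$. With the superscript $(t)$ suppressed and the loads denoted by $S_D$, each scenario must satisfy

$$
S(VV^*)\le_{\mathcal L}S_G-S_D+\sum_jT_j(e_{k_j}-e_{l_j})+\mathrm i\sum_kd_kx_k|V_k|^2e_k, \tag{3a}
$$

$$
V_{k_j}=\eta_jV_{l_j},\qquad \eta_{j,\min}\le|\eta_j|\le\eta_{j,\max},\qquad 0\le x_k\le1. \tag{3b}
$$

There are also finite two-sided limits on generator outputs and voltage magnitudes, and finite upper limits on $|T_j|$ and the line currents. These limits, the loads and $Y$ may depend on the scenario.

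The scenarios are coupled through a symmetric set $\mathcal E$ of ordered pairs. In the usual SCOPF problem, $\mathcal E$ links the normal state to each contingency. Linking consecutive scenarios gives a multi-period problem. For $(s,t)\in\mathcal E$, there may be limits on the changes of generator outputs and of $|V_k|^2$, as in [1]. In addition,

$$
|\eta_j^{(t)}|/|\eta_j^{(s)}|\le R_j, \tag{4a}
$$

$$
|x_k^{(t)}-x_k^{(s)}|\le\rho_k, \tag{4b}
$$

where $R_j\in[1,\infty]$ and $\rho_k\in[0,1]$. Preventive control corresponds to $R_j=1$ and $\rho_k=0$.

Denote this problem by $\mathrm{SCOPF}(R,\rho)$ and its optimal value by $f(R,\rho)$. A point is *$\varepsilon$-feasible* if $V_{k_j}=\eta_jV_{l_j}$ holds exactly and every other constraint holds within $\varepsilon$.

**Assumption 1:** In every scenario, $Y^{(t)}\in\mathcal D(\mathcal L)$, and every loop through a real-ratio transformer also passes through a phase shifter.

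By Lemma 1, every radial network satisfies this assumption under full over-satisfaction. The question is how far the limits (4) must be loosened for the problem to be solvable in polynomial time.

## III. MAIN RESULTS

### A. Security-Constrained Optimal Power Flow with Slow Devices

For a transformer, write $u:=|V_{k_j}|^2$ and $v:=|V_{l_j}|^2$. Eliminating $\eta_j$ turns (4a) into

$$
u^{(t)}v^{(s)}\le R_j^2\,u^{(s)}v^{(t)}. \tag{5}
$$

This inequality multiplies variables of different scenarios and is not convex, so the method of [1] does not cover it. The following program places a convex set between (5) and a slightly weaker inequality of the same form.

**Optimization 1:** In each scenario, replace $VV^*$ by $W\succeq0$, and replace $x_k|V_k|^2$ by a variable $q_k$. With $u:=W_{k_jk_j}$ and $v:=W_{l_jl_j}$, replace (3b) by

$$
\eta_{j,\min}^2v\le u\le\eta_{j,\max}^2v,\qquad 0\le q_k\le W_{kk}.
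$$

For $R_j<\infty$, replace (4a) by the second-order cone constraint

$$
u^{(t)}+v^{(s)}\le2KR_j\sqrt{u^{(s)}v^{(t)}}. \tag{6}
$$

For each shunt with $\rho_k<1$ and each pair $(s,t)\in\mathcal E$, introduce scalars $\omega,p^{(s)},p^{(t)}$. Replace (4b) by the following constraints for $r\in\{s,t\}$:

$$
\alpha\omega\le p^{(r)}\le\beta\omega,\qquad
\alpha(1-\omega)\le W_{kk}^{(r)}-p^{(r)}\le\beta(1-\omega), \tag{7a}
$$

$$
0\le q_k^{(r)}-(1-\rho_k)p^{(r)}\le\rho_kW_{kk}^{(r)}. \tag{7b}
$$

The objective and the other constraints are retained. The result is a semidefinite program of polynomial size. Denote its value by $f_{\mathrm{cvx}}$.

**Theorem 1:** Let Assumption 1 hold, and put $\hat\rho_k:=\rho_k+(1-\rho_k)H$. Every feasible point of Optimization 1 yields a feasible point of $\mathrm{SCOPF}(KR,\hat\rho)$ with the same generator outputs and voltage magnitudes. Moreover,

$$
f(KR,\hat\rho)\le f_{\mathrm{cvx}}\le f(R,\rho). \tag{8}
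$$

*Proof:* For $a,b\in[\alpha,\beta]$, the quotient $(a+b)/(2\sqrt{ab})$ equals $\cosh(\tfrac12\ln(a/b))$. Hence

$$
2\sqrt{ab}\le a+b\le2K\sqrt{ab}. \tag{9}
$$

First take a feasible point of $\mathrm{SCOPF}(R,\rho)$, and set $W=VV^*$ and $q_k=x_k|V_k|^2$. The right inequality in (9), followed by (5), gives (6). For a shunt, define

$$
(1-\rho_k)\omega:=\min\{x_k^{(s)},x_k^{(t)},1-\rho_k\},\qquad p^{(r)}:=\omega W_{kk}^{(r)}.
$$

Then $\omega\in[0,1]$ and $x_k^{(r)}-(1-\rho_k)\omega\in[0,\rho_k]$, which gives (7). Thus $f_{\mathrm{cvx}}\le f(R,\rho)$.

Conversely, take a feasible point of Optimization 1 and apply Lemma 1 in each scenario. Rotating all voltages of one zone by a common angle changes no injection and no current magnitude. By Assumption 1, the real-ratio transformers form a forest on the zones. The zones can therefore be rotated so that the two terminals of each such transformer have equal phases.

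Set $\eta_j:=V_{k_j}/V_{l_j}$ and $x_k:=q_k/W_{kk}$. By (2), all constraints other than (4) hold. The left inequality in (9), together with (6), gives

$$
\frac{|\eta_j^{(t)}|}{|\eta_j^{(s)}|}
=\sqrt{\frac{u^{(t)}v^{(s)}}{u^{(s)}v^{(t)}}}\le KR_j.
$$

For a shunt, (7a) implies $\omega\in[0,1]$. It also places both numbers $p^{(r)}/W_{kk}^{(r)}$ in the interval

$$
\left[\frac{\alpha\omega}{\alpha\omega+\beta(1-\omega)},\
\frac{\beta\omega}{\beta\omega+\alpha(1-\omega)}\right].
$$

The length of this interval is

$$
\frac{(\beta^2-\alpha^2)\,\omega(1-\omega)}{\alpha\beta+(\beta-\alpha)^2\omega(1-\omega)}.
$$

It increases with $\omega(1-\omega)$ and equals $H$ at $\omega=1/2$. Now (7b) gives $|x_k^{(t)}-x_k^{(s)}|\le(1-\rho_k)H+\rho_k$. ■

The feasible set of Optimization 1 is bounded. The ellipsoid method [19] therefore either detects infeasibility or solves it to accuracy $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$. This determines the generator outputs, voltage magnitudes, ratio magnitudes and shunt settings. When the zones are trees, Lemma 1 also supplies all angles, so a complete $\varepsilon$-feasible plan is found in polynomial time.

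*Remark 1:* The program can also be used without Assumption 1 and with $\mathcal L=\emptyset$. Add the valid constraints $\mathrm{Im}\,W_{k_jl_j}=0$ and $\mathrm{Re}\,W_{k_jl_j}\ge0$ for the real-ratio transformers. If the resulting program has an optimal solution in which every $W^{(t)}$ has rank one, the same proof gives (8).

### B. Sharp Threshold for Transformer Ratios

The next theorem shows that no polynomial-time method, convex or otherwise, improves on (6) in the worst case unless P = NP.

**Theorem 2:** Fix rational numbers $V_{\min},V_{\max}$ and $R\in[1,V_{\max}/V_{\min}]$, and fix $K'\in[1,K)$. There is an $\varepsilon_0>0$ for which it is NP-hard to distinguish the following cases:

- *Yes:* The SCOPF problem with all $R_j=R$ is feasible.
- *No:* The SCOPF problem with all $R_j=K'R$ has no $(\varepsilon_0/n)$-feasible point.

The instances satisfy Assumption 1 with full over-satisfaction. They have no variable shunts and no coupling other than (4a). They can be taken from either of two classes:

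(a) The network is radial, every line is a unit resistor, all scenarios have the same limits, and contingencies only disconnect fixed shunts.

(b) There is one contingency, which changes only reactive generation limits. The zones are trees, and every loop contains a phase shifter.

The reduction starts from the following result.

*The $(2+\epsilon)$-SAT theorem* [17]: Fix an integer $g\ge1$, and consider formulas in conjunctive normal form with $2g+1$ literals per clause. It is NP-hard to distinguish unsatisfiable formulas from those having an assignment that makes at least $g$ literals true in every clause.

Each clause can be assumed to contain distinct variables. Indeed, make $4g+1$ copies of each variable, and replace each clause by all its versions on distinct copies. An assignment with $g$ true literals per clause carries over to the copies. If the new formula is satisfiable, giving each variable the majority value of its copies satisfies the old one.

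Each literal $\lambda$ will have a device whose setting is determined by a quotient $u_\lambda/v_\lambda$. For suitable constants $\sigma$ and $\theta$, the network will impose

$$
\sum_{\lambda\in\{z,\neg z\}}(\sigma v_\lambda-u_\lambda)\ge0
\quad\text{for each variable }z,\text{ in scenario }0, \tag{10}
$$

$$
\sum_{\lambda\in C}(u_\lambda-\theta v_\lambda)\ge0
\quad\text{for each clause }C,\text{ in some contingency}. \tag{11}
$$

These inequalities bound weighted averages of the quotients. The weights are squared voltages, which each scenario can choose for itself.

**Lemma 2:** Let $\xi>0$. Suppose that all $v_\lambda^{(t)}\ge\alpha/2$, and that (10) and (11) hold with right sides $-\xi\alpha$. If the formula is unsatisfiable, then some literal $\lambda$ and contingency $t$ satisfy

$$
u_\lambda^{(0)}/v_\lambda^{(0)}\le\sigma+\xi,\qquad
u_\lambda^{(t)}/v_\lambda^{(t)}\ge\theta-\xi.
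$$

*Proof:* The $v_\lambda$ in each sum add up to at least $\alpha$. Hence (10) and (11) hold with right side zero after $\sigma$ is replaced by $\sigma+\xi$ and $\theta$ by $\theta-\xi$. Each variable therefore has a literal whose quotient in scenario $0$ is at most $\sigma+\xi$. Declare one such literal false and its negation true. Some clause then has only false literals. In the contingency of that clause, one of them has quotient at least $\theta-\xi$. ■

A few facts about a unit resistor are also needed. If the angle across it is $\phi$, the power entering at bus $k$ is

$$
|V_k|^2-|V_k||V_l|e^{\mathrm i\phi}.
$$

The resistor conserves reactive power. For any terminal magnitudes in the band, any reactive flow $Q$ with $|Q|\le\alpha$ is realized by some $|\phi|\le\pi/2$. The active power entering at each end is then at most $\beta$. If the terminal magnitudes are equal, the current is at most $\sqrt2\,|Q|/V_{\min}$. On a tree, the angles of different lines can be chosen independently.

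*Proof of Theorem 2:* Put

$$
\sigma:=\frac1{RK},\qquad
\theta:=R\,\frac{g\beta+(g+1)\alpha}{(2g+1)\mu}.
$$

As $g\to\infty$, the quotient $\theta/\sigma$ tends to $(RK)^2$. Fix $g$ and a rational $\xi>0$ such that

$$
\frac{\theta-\xi}{\sigma+\xi}>(K'R+\xi)^2. \tag{12}
$$

For each literal, introduce a real-ratio transformer with terminals $k_\lambda,l_\lambda$. Its range is $[V_{\min}/V_{\max},V_{\max}/V_{\min}]$ and its flow limit is $\alpha$. Write $u_\lambda=|V_{k_\lambda}|^2$ and $v_\lambda=|V_{l_\lambda}|^2$. The set $\mathcal E$ links scenario $0$ to each contingency.

Given an assignment with at least $g$ true literals per clause, choose $(u_\lambda,v_\lambda)$ as follows.

| | $\lambda$ true | $\lambda$ false |
|---|---|---|
| Scenario $0$ | $(\mu/R,\ \alpha)$ | $(\mu/R,\ \beta)$ |
| Every contingency | $(\beta,\ \mu/R)$ | $(\alpha,\ \mu/R)$ |

All entries lie in $[\alpha,\beta]$, because $1\le R\le V_{\max}/V_{\min}$. Since $\mu^2=\alpha\beta$, every transformer has $\eta^{(t)}=R\,\eta^{(0)}$ in each contingency. Moreover, (10) holds with equality and (11) holds for every clause.

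If the formula is unsatisfiable, Lemma 2 and (12) force some ratio to change by a factor above $K'R+\xi$. It remains to build networks in which the tabulated values are feasible and every $(\varepsilon_0/n)$-feasible point meets the hypotheses of Lemma 2. Throughout, $\varepsilon_0\le\xi$ is small enough that such a point has $|V_k|^2\in[\alpha/2,4\beta]$.

In both constructions there are no loads, and the voltage limits are $V_{\min}$ and $V_{\max}$. Every bus can generate active power between $0$ and $\beta n$, which covers its active balance. Unless stated otherwise, reactive generation is zero and each line has the current limit $2V_{\max}$. Define

$$
M:=\beta(1+\sigma+\theta),\quad \delta:=\frac\alpha M,\quad
I_0:=\frac{\delta\xi\alpha}{4V_{\max}},\quad
\delta':=\min\left\{\delta,\frac{I_0V_{\min}}{2M}\right\}.
$$

*Construction (a).* Take a root bus and one junction bus per variable. Join each junction to the root by a *trunk* line with current limit $I_0$. Join the junction of $z$ to $l_z$ and $l_{\neg z}$ by two *lateral* lines. Together with the transformers, these lines form a tree.

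In scenario $0$, the fixed susceptances are $\delta\sigma$ at each $l_\lambda$ and $-\delta$ at each $k_\lambda$. The shunts of literal $\lambda$ thus produce the reactive power $\delta(\sigma v_\lambda-u_\lambda)$.

There is one contingency per clause $C$. In it, the susceptances are $\delta'$ at $k_\lambda$ and $-\delta'\theta$ at $l_\lambda$ for $\lambda\in C$, and zero elsewhere. To obtain this by disconnection alone, install two units at each terminal. One has the contingency value, and the other brings the total to the normal value.

For the Yes case, give the root and the junctions equal voltage magnitudes, and route all reactive production toward the root. Every transformer and lateral carries at most $\delta M=\alpha$. In scenario $0$ the trunks are idle, since (10) holds with equality. In a contingency, each trunk carries at most $\delta'M$, because the clause has distinct variables. Its current is therefore at most $I_0$. By (11), the root receives a nonnegative surplus, which over-satisfaction permits. The plan is feasible.

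For the No case, take an $\varepsilon$-feasible point with $\varepsilon=\varepsilon_0/n$. In scenario $0$, add the reactive balances of the five buses belonging to a variable. The lateral and transformer flows cancel, leaving

$$
\delta\sum_{\lambda\in\{z,\neg z\}}(\sigma v_\lambda-u_\lambda)
\ge-2V_{\max}(I_0+\varepsilon)-10\varepsilon.
$$

The last term accounts for the errors in five balances and five generation limits. In the contingency of $C$, adding all reactive balances gives

$$
\delta'\sum_{\lambda\in C}(u_\lambda-\theta v_\lambda)\ge-2\varepsilon_0.
$$

Since $2V_{\max}I_0=\delta\xi\alpha/2$, Lemma 2 applies for a sufficiently small constant $\varepsilon_0$.

*Construction (b).* For each inequality in (10) and (11), build a separate star of unit resistors. It has one leaf for each term $u_\lambda$ or $v_\lambda$. The fixed susceptance at that leaf is $\delta$ times the coefficient of the term.

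Connect each leaf to a new bus by a unit resistor with current limit zero. Connect this bus to the corresponding terminal, $k_\lambda$ or $l_\lambda$, by a phase shifter with $|\eta|=1$. This copies the voltage magnitude to the leaf and transfers no power.

The center of a star has no reactive generation in the scenario where its inequality is imposed. This is scenario $0$ for (10) and scenario $1$ for (11). In the other scenario it can generate up to $(4g+2)\alpha$.

The tabulated values are feasible, since each leaf produces or absorbs at most $\alpha$. At an $\varepsilon$-feasible point, each copying connection has voltage error and power transfer $O(\varepsilon)$. Adding the reactive balances of a star gives its inequality up to $O(\varepsilon)$, with constants independent of the formula. Lemma 2 again applies.

Both constructions have polynomial size and rational data, and both satisfy Assumption 1 by Lemma 1. ■

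### C. Sharp Threshold for Shunt Elements

If reactive loads can be over-satisfied, every variable shunt can simply stay at its maximum. Shunt ramp limits therefore matter only when some reactive balances are equalities.

**Theorem 3:** Fix rational numbers $V_{\min},V_{\max}$ and $\rho\in[0,1)$, and fix $\rho'$ with $\rho\le\rho'<\rho+(1-\rho)H$. There is an $\varepsilon_0>0$ for which it is NP-hard to distinguish the following cases:

- *Yes:* The SCOPF problem with all $\rho_k=\rho$ is feasible.
- *No:* The SCOPF problem with all $\rho_k=\rho'$ has no $(\varepsilon_0/n)$-feasible point.

This holds for radial networks of unit resistors without transformers, with $\mathcal L$ consisting of the active balances. These instances satisfy Assumption 1.

*Proof:* Put

$$
\sigma:=\frac{(1-\rho)\alpha}{\alpha+\beta},\qquad
\theta:=\rho+\frac{(1-\rho)g\beta}{g\beta+(g+1)\alpha},\qquad
\delta:=\frac\alpha\beta.
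$$

As $g\to\infty$, the difference $\theta-\sigma$ tends to $\rho+(1-\rho)H$. Fix $g$ and $\xi>0$ with $\theta-\sigma-3\xi>\rho'$.

Use the tree, scenarios, voltage limits and active generators of construction (a), deleting the transformers and the buses $k_\lambda$. Place a variable shunt of range $\delta$ at each $l_\lambda$. Write $v_\lambda=|V_{l_\lambda}|^2$ and $u_\lambda=x_\lambda v_\lambda$. Unless specified below, fixed shunts and reactive generation are zero, and current limits are $2V_{\max}$.

In scenario $0$, each $l_\lambda$ has the fixed susceptance $-\delta\sigma$, and the trunks have current limit zero.

In the contingency of $C$, each $l_\lambda$ with $\lambda\in C$ has the fixed susceptance $-\delta\theta$. The other laterals have current limit zero, and their end buses can absorb reactive power up to $\alpha$. The root can absorb up to $(2g+1)\alpha$.

For the Yes case, choose $(x_\lambda,v_\lambda)$ as follows.

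| | $\lambda$ true | $\lambda$ false |
|---|---|---|
| Scenario $0$ | $(1-\rho,\ \alpha)$ | $(0,\ \beta)$ |
| Contingency of $C$, for $\lambda\in C$ | $(1,\ \beta)$ | $(\rho,\ \alpha)$ |

The root and the junctions have equal magnitudes. A literal outside $C$ keeps its normal setting, takes the voltage of its junction and absorbs its own production. Then (10) holds with equality, (11) holds, and no setting moves by more than $\rho$. Each line has to carry a reactive flow of at most $\alpha$, so the plan is feasible.

For the No case, take an $(\varepsilon_0/n)$-feasible point. In scenario $0$, add the reactive equalities at the three buses of a variable. In the contingency of $C$, add them at the root, the junctions and the buses of $C$. This gives (10) and (11) up to $O(\varepsilon_0)$. For small $\varepsilon_0\le\xi$, Lemma 2 yields a shunt that moves by at least $\theta-\sigma-2\xi>\rho'+\xi$, a contradiction. ■

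### D. Fixed and Discrete Taps on Radial Feeders

On a feeder whose only shunts are capacitors, the movement in Theorem 1 can be exchanged for a voltage margin.

Suppose that all scenarios share one tree, rooted so that $l_j$ lies on the root side of each transformer. All ratios are real and must be the same in every scenario. They may be restricted to discrete positions, provided that every $\eta$ in the range has an admissible position in $[\eta,\gamma\eta]$. Continuous taps have $\gamma=1$. Put $\Lambda:=K\gamma$.

**Corollary 1:** In this setting, assume full over-satisfaction, no voltage ramp limits, and no shunts other than fixed capacitors. If the problem is feasible, one convex program yields each of the following plans, with fixed admissible taps.

(i) A plan that costs no more than the optimum and violates only upper voltage limits. Behind $m$ transformers, $|V_k|^2$ exceeds its limit by at most $E_m$, where

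$$
E_0=0,\qquad E_{m+1}=\beta\big[\Lambda^2(1+E_m/\alpha)-1\big].
$$

In particular, $|V_k|\le\Lambda V_{\max}$ behind one transformer.

(ii) A plan that satisfies every constraint after the loads are multiplied by

$$
\varphi:=\frac{\beta/\Lambda^2-\alpha}{\beta-\alpha}.
$$

Part (ii) additionally assumes that $\varphi\ge0$, each root path has at most one transformer, all voltage limits equal the band, all tap ranges contain $1$, and all generation limits allow zero output.

*Proof:* Solve Optimization 1 with continuous taps, imposing (6) with $R_j=1$ for all pairs of scenarios. These constraints are valid because the true ratios are fixed. Let $\hat\eta_j$ be the smallest admissible position that is at least $\max_t\eta_j^{(t)}$. Then $1\le\hat\eta_j/\eta_j^{(t)}\le\Lambda$ for every $t$.

Fix a scenario. Adding a constant $h\ge0$ to every entry of the block of $W$ belonging to one zone preserves $W\succeq0$. It leaves line flows and $J_{kl}$ unchanged, and it can only increase the output of the capacitors.

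Proceed outward, with $h=0$ in the root zone. If the zone upstream of transformer $j$ received $h'$, give the downstream zone

$$
h=\hat\eta_j^2(v+h')-u
=u\big[(\hat\eta_j/\eta_j)^2(1+h'/v)-1\big]\ge0.
$$

The ratio becomes $\hat\eta_j$, and induction gives $h\le E_m$ behind $m$ transformers. Recovering the voltages as in Theorem 1 proves (i).

For (ii), take the matrix with every entry equal to $\alpha$, with zero generation and zero transformer flows. This point is feasible for the program with zero loads. Combine it with the optimal solution, using weights $1-\varphi$ and $\varphi$. The result is feasible for the scaled loads and has $W_{kk}\le\beta/\Lambda^2$. The procedure above then adds at most $\beta-\beta/\Lambda^2$ to any diagonal entry. ■

## IV. NUMERICAL EXAMPLE

The constants in (1) take the following values for common voltage bands.

| Band | Extra ratio movement $K-1$ | Shunt allowance $H$ |
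|---|---|---|
| ±3% | 0.18% | 6.0% |
| ±5% | 0.50% | 10.0% |
| ±10% | 2.02% | 19.8% |

A standard regulator covers $[0.9,1.1]$ in steps of $0.00625$. With a ±5% band and $R_j=1$, Theorem 1 changes its ratio by at most $1.1(1-1/K)<0.0055$ after any contingency. With continuous taps, Corollary 1(ii) serves 94.5% of the load with no tap movement and no violation.

A five-bus network with one contingency shows the non-convexity directly. Join a central bus by unit resistors to two preventive transformers. Choose generators and shunts as in construction (a), so that the reactive balances require

$$
u_1^{(0)}+u_2^{(0)}\le\big(v_1^{(0)}+v_2^{(0)}\big)/K,\qquad
u_1^{(1)}+u_2^{(1)}\ge K\big(v_1^{(1)}+v_2^{(1)}\big).
$$

Write $\tau_j=\eta_j^2$, and suppose that $\tau_1\ge\tau_2$. These inequalities force $\tau_1\ge K$ and $\tau_2\le1/K$. Substituting the most favorable voltages in the band gives

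$$
\alpha\tau_1+\beta\tau_2\le2\mu,\qquad
\beta/\tau_1+\alpha/\tau_2\le2\mu.
$$

Each of $\alpha\tau_1+\beta/\tau_1$ and $\beta\tau_2+\alpha/\tau_2$ is at least $2\mu$, so both must equal $2\mu$. Hence $\tau_1=1/\tau_2=V_{\max}/V_{\min}$. These settings are feasible, by the table in the proof of Theorem 2 with $R=1$.

For a ±5% band, the feasible settings are therefore two isolated points, approximately $(1.0513,\,0.9512)$ and $(0.9512,\,1.0513)$. No continuous change of variables makes this set convex, although both configurations have zero duality gap. Averaging the two solutions in the variables $W$ gives $\eta_j^{(0)}=K^{-1/2}$ and $\eta_j^{(1)}=K^{1/2}$, which attains the bound of Theorem 1.

## V. CONCLUSIONS

Unless P = NP, zero duality gap for the classical OPF problem under over-satisfaction does not make the SCOPF problem tractable when ratios or shunts have ramp limits. Under Assumption 1, one convex program suffices after an explicit loosening of those limits. For preventive devices, the required allowances are the factor $\cosh w$ for ratios and the fraction $\tanh w$ for shunts. Neither can be reduced in polynomial time, the latter when reactive power balances exactly.

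The lower bounds are worst-case statements. They use resistive lines and contingencies that alter many elements at once. The thresholds for strongly inductive feeders and for single-element outages remain open, as do a priori guarantees without over-satisfaction.

## REFERENCES

[1] J. Lavaei, "Zero duality gap for classical OPF problem convexifies fundamental nonlinear power problems," *American Control Conference*, 2011.

[2] J. Lavaei and S. H. Low, "Zero duality gap in optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 27, no. 1, 2012.

[3] B. C. Lesieutre, D. K. Molzahn, A. R. Borden, and C. L. DeMarco, "Examining the limits of the application of semidefinite programming to power flow problems," *Allerton Conference*, 2011.

[4] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Transactions on Power Systems*, vol. 31, no. 1, 2016.

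[5] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," *Operations Research Letters*, vol. 47, no. 6, 2019.

[6] S. Sojoudi and J. Lavaei, "Physics of power networks makes hard optimization problems easy to solve," *IEEE Power and Energy Society General Meeting*, 2012.

[7] B. Zhang and D. Tse, "Geometry of injection regions of power networks," *IEEE Transactions on Power Systems*, vol. 28, no. 2, 2013.

[8] M. Farivar and S. H. Low, "Branch flow model: Relaxations and convexification, Parts I and II," *IEEE Transactions on Power Systems*, vol. 28, no. 3, 2013.

[9] S. H. Low, "Convex relaxation of optimal power flow, Part II: Exactness," *IEEE Transactions on Control of Network Systems*, vol. 1, no. 2, 2014.

[10] R. Madani, S. Sojoudi, and J. Lavaei, "Convex relaxation for optimal power flow problem: Mesh networks," *IEEE Transactions on Power Systems*, vol. 30, no. 1, 2015.

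[11] R. Madani, M. Ashraphijuo, and J. Lavaei, "Promises of conic relaxation for contingency-constrained optimal power flow problem," *IEEE Transactions on Power Systems*, vol. 31, no. 2, 2016.

[12] C. Bingane, M. F. Anjos, and S. Le Digabel, "Tight-and-cheap conic relaxation for the optimal reactive power dispatch problem," arXiv:1810.03040.

[13] M. Bazrafshan, N. Gatsis, and H. Zhu, "Optimal power flow with step-voltage regulators in multi-phase distribution networks," arXiv:1901.04566.

[14] M. Grangereau, W. van Ackooij, and S. Gaubert, "Multi-stage stochastic alternating current optimal power flow with storage: Bounding the relaxation gap," arXiv:2109.14869.

[15] G. P. McCormick, "Computability of global solutions to factorable nonconvex programs: Part I," *Mathematical Programming*, vol. 10, 1976.

[16] G. Pólya and G. Szegő, *Aufgaben und Lehrsätze aus der Analysis I*, Springer, 1925.

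[17] P. Austrin, V. Guruswami, and J. Håstad, "(2+ε)-Sat is NP-hard," *SIAM Journal on Computing*, vol. 46, no. 5, 2017.

[18] L. N. Steimle, D. L. Kaufman, and B. T. Denton, "Multi-model Markov decision processes," *IISE Transactions*, vol. 53, no. 10, 2021.

[19] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.
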